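\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Single-Regime Absorbing Markov Chains in Remote Estimation: A Near-Tight Memory Law for Polynomial Age Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a push-based remote estimation system, we determine how much is lost when the transmitter replaces the unbounded age of incorrect information (AoII) counter by $k$ memory states. The source is an irreducible finite discrete-time Markov chain (DTMC) with positive self-transition probabilities. The channel delay has a discrete phase-type (DPH) distribution whose phase the transmitter observes, and feedback is perfect. The cost is a polynomial of AoII of degree at most $p$, with nonnegative coefficients that depend on the estimate, together with an energy price, an energy budget, or both. We prove that, for all $k$ above a constant depending only on $p$, randomized policies with $k$ memory states come within a factor $1+C_p\log^3k/k$ of the optimum over all causal policies. The constant $C_p$ does not depend on the source, the channel, the coefficients or the budget. A binary source shows that no factor below $1+1/k$ is possible. Thus, $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ bits of memory are necessary and sufficient for relative error $\varepsilon$ in the worst case. The upper bound follows from a general reduction of any history-dependent control of a finite absorbing Markov chain (AMC) to a single-regime AMC with exactly the same expected visit counts. The proof uses a fixed-point theorem and gives existence, not an efficient algorithm.
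\end{abstract}

\section{Introduction}
A remote monitor tracks a random process through status updates, and every update costs energy. Age of information \cite{kaul} measures how old the latest update is. Age of incorrect information (AoII) \cite{maatouk} measures how long the monitor has been wrong. For a source $X_t$ and its estimate $\hat X_t$,
\begin{align}
\text{AoII}_t=t-\max\{t'\le t: X_{t'}=\hat X_{t'}\}.
\end{align}
We consider the cost $f_j(\text{AoII}_t)$, where $j$ is the current estimate and $f_j$ is a polynomial, as proposed by Cosandal, Ulukus and Akar \cite{dr}.

Policies for this problem usually compare the age with thresholds. One threshold is used for symmetric sources \cite{maatouk}. For general sources, the thresholds depend on the estimate \cite{dr}, or also on the source state \cite{mr,harq}. Each threshold divides time into regimes with different transition probabilities. This has led to dual-regime and multi-regime extensions of absorbing Markov chains (AMC) and phase-type distributions \cite{dr,mr}.

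The underlying difficulty is that the age is unbounded. The approach of \cite{dr} avoids this coordinate by optimizing within a class of threshold policies. The other common approach truncates it. Truncated models converge as the truncation level grows \cite{harq,luo}, and \cite{zanni} gives an explicit, model-dependent error bound for a discounted pull-based problem. These results do not say how much a near-optimal transmitter must remember about the age. We ask for the worst-case loss, over all sources and channels, of keeping only $k$ memory states.

The closest earlier results concern timers and counters. A phase-type timer with $k$ phases and a large mean has relative standard deviation at least about $k^{-1/2}$ \cite{aldous,telek}. Replacing one deadline by such a timer is a classical approximation for a fixed model \cite{asmussen}. For age of information in broadcast networks, randomized policies with no memory have constant-factor guarantees \cite{kadota}. An approximate counter \cite{morris} covers all ages up to $n$, but needs order $\log\log n$ bits \cite{nelson}. One might therefore expect a loss that decays like $k^{-1/2}$ and grows with the time scale of the source. We show that neither happens.

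Our contributions are as follows:
\begin{itemize}
\item For any history-dependent control of a finite AMC, and all $k\ge k_p$, we find a randomized control with $k$ memory states and exactly the same expected state-action counts. It increases the age costs of all degrees in $[1,p]$ by a factor of at most $1+C_p\log^3k/k$ (Theorem~\ref{thm:amc}). One regime can thus replace any number of regimes.
\item We deduce the same factor against all causal policies for the unconstrained and constrained problems of \cite{dr}, and show that it cannot be improved below $1+1/k$ (Theorem~\ref{thm:main}). Here the coefficients of $f_j$ are nonnegative, the source has positive self-transition probabilities, and the channel phase is observed, as in the decision process of \cite[App.~C]{dr}.
\item We show that the reduction in Theorem~\ref{thm:amc} fails when the penalty may depend on the current transient state (Example~\ref{ex:weight}). It matters that the estimate, and hence $f_j$, is fixed during an error.
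\end{itemize}

The proof uses floating-point approximate counters \cite{morris,csuros}, the construction of stationary policies from visit counts \cite{altman}, Takagi's function \cite{takagi} and Strassen's theorem \cite{strassen}. Our choice of counter values resembles dyadic summaries for biased quantiles \cite{cormode}. The main new step is to build two counter dynamics with identical visit counts. One is easy to compare with the given policy, and the other is safe to use for control.

Section~\ref{sec:prel} gives preliminaries, and Section~\ref{sec:amc} develops the single-regime reduction. Section~\ref{sec:model} describes the system, and Section~\ref{sec:emb} reduces causal policies to an embedded chain. Section~\ref{sec:law} proves the memory law, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{Notation}
The degree $p\ge1$ is an integer. The letter $C$ denotes constants that depend only on $p$ and may change from line to line. We write $x_+=\max(x,0)$.

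\subsection{Controlled Absorbing Markov Chains}
A \emph{controlled AMC} has finite sets of transient states, absorbing states and actions, transition probabilities $P(s'|s,a)$, and an initial distribution on the transient states. Its transient states and actions are $s_t,a_t$ for $t=1,\dots,T$, after which it is absorbed. A \emph{rule} $\phi$ chooses the actions causally, using the whole history and private randomness. We require $\E[T]\le H$ for some finite $H$, under every rule and from every state. By Markov's inequality, $T$ then has geometric tails, uniformly over rules. Define
\begin{align}
\mu_\phi(s,a)=\E\sum_{t=1}^T 1\{s_t=s,a_t=a\},\qquad J_m(\phi)=\E\sum_{t=1}^T t^m .
\end{align}
The visit counts $\mu_\phi$ determine $\E[T]$, the expected number of uses of each action, and the absorption probabilities. We often use $T^{m+1}\le(m+1)\sum_{t\le T}t^m$.

\begin{definition}\label{def:k}
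A \emph{$k$-state rule} has a memory $m_t\in\{1,\dots,k\}$. It draws $m_1$ given $s_1$, draws $a_t$ given $(s_t,m_t)$, and draws $m_{t+1}$ given $(s_t,m_t,a_t,s_{t+1})$, with probabilities that do not depend on time.
\end{definition}
Under such a rule, $(s_t,m_t)$ is an ordinary, single-regime AMC. The next lemma is a discrete form of the Aldous--Shepp bound \cite{aldous,telek}.

\begin{lemma}\label{lem:as}
For an ordinary AMC with at most $k$ transient states, $\E[T(T+1)]\ge(1+1/k)(\E T)^2$.
\end{lemma}
\begin{Proof}
Let $\mu_i$ be the expected number of visits to $i$, and $H_i$ the mean absorption time from $i$, ordered so that $H_1\ge H_2\ge\cdots$. Stopping at the first visit to $\{i,i+1,\dots\}$ gives $\sum_{l\ge i}\mu_l\le H_i$. Hence, $\E[T(T+1)]=2\sum_i\mu_iH_i\ge(\sum_i\mu_i)^2+\sum_i\mu_i^2$. The Cauchy--Schwarz inequality completes the proof.
\end{Proof}

\subsection{Couplings and Fixed Points}
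We use Strassen's theorem \cite{strassen} in the following form \cite[Thm.~4.A.5]{shaked}. If finitely supported real random variables satisfy $\E g(U)\le\E g(W)$ for all nondecreasing concave $g$, then they can be coupled so that $\E[U|W]\le W$. We also use Kakutani's theorem \cite{kakutani}: a set-valued map from a nonempty compact convex subset of $\mathbb{R}^n$ to itself, with closed graph and nonempty convex values, has a fixed point.

\section{Single-Regime Reduction of Controlled Absorbing Markov Chains}\label{sec:amc}
\begin{theorem}\label{thm:amc}
There are constants $C_p$ and $k_p$, depending only on $p$, with the following property. For every controlled AMC, every rule $\phi$ and every $k\ge k_p$, there is a $k$-state rule $\phi'$ such that $\mu_{\phi'}=\mu_\phi$ and
\begin{align}
J_m(\phi')\le\Big(1+C_p\frac{\log^3k}{k}\Big)J_m(\phi)\qquad\text{for all real }m\in[1,p].
\end{align}
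\end{theorem}

We first run $\phi$ together with a random \emph{label} that approximates the age. The rounding errors of the label are unbiased and $\phi$ ignores them, so they affect the cost only at second order. A rule that acts on the label would correlate these errors with the remaining time, and could suffer at first order. We therefore change the transitions between labels, keeping all visit counts, so that each label bounds the conditional $p$th moment of the time counted so far. Finally, the label is restarted whenever it is far from the expected remaining time. This removes the dependence on $H$.

\subsection{Labels and the Reference Process}
Let $L$ be an integer that is large in terms of $p$, and set
\begin{align}
\varepsilon=2^{-L},\qquad K=\varepsilon^{-p},\qquad \eta=\frac{\varepsilon}{4L^2},\qquad \zeta=\varepsilon^{p+2}K^{-p}.
\end{align}
In particular, we assume $(1-\varepsilon)^p\ge1/2$ and $(1+\varepsilon)^p\le2$.

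Let the grid $G_j$ consist of the multiples of $\max(1,2^{e-j})$ in $[2^e,2^{e+1})$, over all integers $e\ge0$. A \emph{cell} of $G_j$ is an interval between consecutive points. Labels belong to $G_{2L}$. The successor $z^+$ of a label $z$ satisfies $z^+-z\le\max(1,\varepsilon^2z)$. A label $z\notin G_L$ lies in $G_{j+1}\setminus G_j$ for one $j\in\{L,\dots,2L-1\}$. It is then the midpoint of a cell $[z-h(z),z+h(z)]$ of $G_j$, which we call the cell of $z$. Define the Takagi-type function and the corrected label
\begin{align}
\Gamma(z)=\sum_{j=L}^{2L-1}\operatorname{dist}(z,G_j),\qquad \hat z=z-\frac{\varepsilon}{L}\Gamma(z),\qquad u(z)=\hat z^{\,p}.
\end{align}
The function $\Gamma$ is $L$-Lipschitz and vanishes on $G_L$. Thus, $z\mapsto\hat z$ has slopes in $[1-\varepsilon,1+\varepsilon]$, and $(1-\varepsilon)z\le\hat z\le z$. For a label $z\notin G_L$ and $h=h(z)$,
\begin{align}
\tfrac12\Gamma(z-h)+\tfrac12\Gamma(z+h)=\Gamma(z)-h. \label{eq:takagi}
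\end{align}
Indeed, the term of $G_j$ drops from $h$ to $0$, the finer terms vanish at all three points, and the coarser terms are linear on the cell of $z$.

The parameters of the construction are, for each transient state $s$, a scale $\sigma(s)\in[1,H]$ and probabilities $\ell_s(z),\theta_s(z)$. Fix a continuous function $\chi$ with values in $[0,1]$ that equals $0$ on $[K^{-4},K]$ and $1$ outside $(K^{-5},K^2)$. The intervals $[K^n,K^{n+1})$, $n\ge0$, are called \emph{bands}.

In the \emph{reference process}, the actions follow $\phi$, which does not see the labels. Slot $t$ begins with an incoming label $Y_t$, where $Y_1=1$. With $s=s_t$, it proceeds as follows, using independent randomness.
\begin{enumerate}
\item A \emph{refresh} occurs if $t=1$, and otherwise with probability $\chi(Y_t/\sigma(s))$. It sets
\begin{align*}
Z_t=\max\big(1,K^{\lfloor\log_K\sigma(s)+U\rfloor-2}\big),
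\end{align*}
where $U$ is uniform on $[0,1)$.
\item If there is no refresh, start from $z=Y_t$. First, repeatedly \emph{lift} $z$ to $z^+$ with probability $\ell_s(z)$, stopping at the first failure or at the right endpoint of the band of $Y_t$. Then, repeatedly \emph{split} $z$ with probability $\theta_s(z)$, stopping at the first failure or when $z\in G_L$. A split moves $z$ to $z-h(z)$ or $z+h(z)$ with equal probabilities. The final value is $Z_t$.
\item A \emph{tick} sets $Y_{t+1}=Z_t^+$ with probability $1/(Z_t^+-Z_t)$, and $Y_{t+1}=Z_t$ otherwise. The increment $\xi_t=Y_{t+1}-Z_t$ has conditional mean $1$.
\end{enumerate}
A refresh is \emph{high} if $Y_t>K\sigma(s)$, and \emph{low} otherwise. A low refresh has $t=1$ or $Y_t<K^{-4}\sigma(s)$. The label drawn at a refresh is a power of $K$, its law is continuous in $\sigma(s)$, and
\begin{align}
K^{-3}\sigma(s)<Z_t\le\max(1,\sigma(s)/K). \label{eq:fresh}
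\end{align}
Therefore, a low refresh does not decrease the label, and a high refresh divides it by at least $K$. Step~2 stays in the closure of the band of $Y_t$. All $Z_t$ are at most $K^3H$, so there are finitely many parameters.

\subsection{Balanced Parameters}
Fix a state $s$ and a band. Consider the slots of the reference process with $s_t=s$, with $Y_t$ in this band, and with no refresh. Let $\nu(y)$ and $\nu'(z)$ be the expected numbers of these slots with $Y_t=y$ and with $Z_t=z$, respectively. Give a lift from $z$ the weight $(z^+-z)z^{p-1}$, and a split of $z$ the weight $h(z)z^{p-1}$. Let $v(z)$ and $w(z)$ be the expected total weights of the lifts from $z$ and of the splits of $z$ in these slots.

Order the labels outside $G_L$ by the left endpoints of their cells, breaking ties in a fixed way, and denote this order by $\prec$. With all sums taken over the band, define
\begin{align}
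B=\zeta\Big(\sum_z w(z)+\sum_y\nu(y)y^{p-1}\Big),\qquad
b(z)=\eta\Big(\sum_{x<z-h(z)}v(x)+\sum_{x\prec z}w(x)\Big).
\end{align}
We call the parameters \emph{balanced} if, for every state, band and label,
\begin{align}
\textstyle\sum_{x\le z}v(x)&\le B, &&\text{with equality if }\ell_s(z)<1, \label{eq:lift}\\
w(z)&\le b(z), &&\text{with equality if }\theta_s(z)<1. \label{eq:split}
\end{align}

\begin{lemma}\label{lem:bal}
For balanced parameters, $\nu'$ has at most $CL^3/\varepsilon$ atoms. Moreover, there is a stochastic kernel $\kappa$ such that, for all $z$,
\begin{align}
\sum_y\nu(y)\kappa(z|y)&=\nu'(z), \label{eq:marg}\\
\sum_y\nu(y)\kappa(z|y)\big(u(y)-u(z)\big)&\le0. \label{eq:cal}
\end{align}
\end{lemma}
\begin{Proof}
We may assume $\nu\ne0$, so that $B>0$. If all lift probabilities in the band equal $1$, then $\nu'$ has one atom. Otherwise, let $z_0$ be the smallest label of the band with $\ell_s(z_0)<1$. By \eqref{eq:lift}, $\sum_{x\le z_0}v(x)=B$. There are four kinds of atoms $z$.
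\begin{itemize}
\item Points of $G_L$. The closed band has at most $pL/\varepsilon+1$ of them.
\item Points below $z_0$. Lifting ends at some $y\ge z_0$, and each subsequent split ends at an endpoint of a cell with $y$ in its interior. So $z$ is the left endpoint of a cell with $z_0$ in its interior. There are at most $L$ such cells.
\item Points outside $G_L$ with $z-h(z)\le z_0\le z$. There is at most one for each grid, hence at most $L$ in all.
\item Points outside $G_L$ with $z-h(z)>z_0$. Such an atom has $\theta_s(z)<1$, so $w(z)=\eta(B+\sum_{x\prec z}w(x))$. The running sum $B+\sum w(x)$ is thus multiplied by $1+\eta$ at each of them. It stays between $B$ and $B(1+1/\zeta)$. Their number is at most $\log(1+1/\zeta)/\log(1+\eta)\le CL^3/\varepsilon$.
\end{itemize}

For the second claim, fix a label $c$ in the closed band and let $g(z)=u(\min(z,c))$. The difference $\sum\nu' g-\sum\nu g$ is the expected total change of $g$ in lifts and splits. Per unit of weight, the mean change in a move is as follows.
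\begin{itemize}
\item A lift from $z<c$ gives at least $p(1-\varepsilon)^p\ge p/2$.
\item A split with $z+h(z)\le c$ gives at least $p\varepsilon/(2L)$. Indeed, it increases the mean of $\hat z$ by $\varepsilon h(z)/L$ by \eqref{eq:takagi}, and the $p$th power is convex.
\item A split whose cell has $c$ in its interior gives at least $-p$. Indeed, it loses at most $\frac12(u(z)-u(z-h(z)))\le p\,h(z)z^{p-1}$.
\item All other moves give $0$.
\end{itemize}
Let $W$ be the total weight of the first three kinds, and $W_0$ that of the third. The third kind involves at most $L$ labels, and each has $w(z)\le b(z)\le\eta W$. Hence, $W_0\le\varepsilon W/(4L)$ and
\begin{align}
\sum\nu' g-\sum\nu g\ge\frac{p\varepsilon}{2L}(W-W_0)-pW_0\ge\frac{p\varepsilon}{2L}W-2pW_0\ge0.
\end{align}
On the labels of the closed band, every nondecreasing concave function of $u$ is a constant plus a nonnegative combination of these functions $g$. The measures $\nu$ and $\nu'$ have equal mass, and $u$ is strictly increasing. Strassen's theorem now gives $\kappa$.
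\end{Proof}

\subsection{The Single-Regime Rule}
A \emph{label rule} is specified by $\sigma$, action probabilities $\pi(a|s,z)$, and kernels $\kappa_s(z|y)$ supported on the closure of the band of $y$. It uses Steps~1 and~3 unchanged, replaces Step~2 by one draw from $\kappa_{s_t}(\cdot|Y_t)$, and draws $a_t$ from $\pi(\cdot|s_t,Z_t)$. Under it, $(s_t,Z_t)$ is an ordinary AMC.

\begin{lemma}\label{lem:fix}
There are balanced parameters $(\sigma,\ell,\theta)$ and a label rule $\phi'=(\sigma,\pi,\kappa)$ such that:
\begin{enumerate}
\item[(a)] \eqref{eq:marg} and \eqref{eq:cal} hold for every state and band;
\item[(b)] every triple $(s,z,a)$ has the same expected number of visits under $\phi'$ as in the reference process;
\item[(c)] under $\phi'$, given the past and that a refresh occurs in slot $t$, but not its new label, the expectation of $T-t+1$ is $\sigma(s_t)$.
\end{enumerate}
\end{lemma}
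\begin{Proof}
Let $\mu(s,z,a)$ be the visit counts of the reference process, and $\mu(s,z)=\sum_a\mu(s,z,a)$. These counts and $\nu,\nu',v,w$ are continuous in $(\sigma,\ell,\theta)$. Indeed, the contribution of each slot is continuous, and $T$ has geometric tails. On the compact convex set of all $(\sigma,\ell,\theta,\pi,\kappa)$, define a set-valued map with the following components. Here $[\,\cdot\,]$ is the projection onto $[0,1]$.
\begin{itemize}
\item The new $\sigma(s)$ is the mean absorption time of the label rule $(\sigma,\pi,\kappa)$ started by a refresh in $s$. It lies in $[1,H]$ and is continuous.
\item The new $\ell_s(z)$ is $[\ell_s(z)+B-\sum_{x\le z}v(x)]$, and the new $\theta_s(z)$ is $[\theta_s(z)+b(z)-w(z)]$.
\item The new $\pi$ is any stochastic solution of $\mu(s,z)\pi(a|s,z)=\mu(s,z,a)$.
\item For each state and band, the new $\kappa$ is any kernel that satisfies \eqref{eq:marg} and makes the left side of \eqref{eq:cal} at most $\Delta$ for all $z$. Here $\Delta\ge0$ is the least number for which such a kernel exists.
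\end{itemize}
In the variables $\nu(y)\kappa(z|y)$, the number $\Delta$ is the value of a feasible linear program with right-hand side $(\nu,\nu')$, so it is continuous. The map therefore has a closed graph and nonempty convex values. Take a fixed point.

If $\theta_s(z)>0$, then $w(z)\le b(z)$, and if $\theta_s(z)=0$, then $w(z)=0$. If $\theta_s(z)<1$, then $w(z)\ge b(z)$. This proves \eqref{eq:split}. The same argument, with induction on $z$, proves \eqref{eq:lift}. Lemma~\ref{lem:bal} then gives $\Delta=0$, which is (a). By \eqref{eq:marg} and the choice of $\pi$, the vector $\mu(s,z)$ solves $\bm\mu=\bm\beta+\bm\mu\bm A$, where $\bm\beta$ and $\bm A$ are the initial vector and the transient matrix of $(s_t,Z_t)$ under $\phi'$. The solution is unique because $\bm I-\bm A$ is invertible, which gives (b). The fixed-point equation for $\sigma$ and the Markov property give (c).
\end{Proof}

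Fix $m\in[1,p]$, let $r=m+1$, and define
\begin{align}
I=\E\sum_{t=1}^TZ_t^m,\qquad S_{\rm lo}=\E\sum_{t:\text{ low refresh}}\sigma(s_t)^r,\qquad S_{\rm hi}=\E\sum_{t:\text{ high refresh}}Y_t^r .
\end{align}
These quantities are finite and are determined by $\sigma$, the initial distribution and the counts $\mu(s,z,a)$. By Lemma~\ref{lem:fix}(b), they are the same in the two processes. We estimate them once in each.

\begin{lemma}\label{lem:ref}
We have $I\le(1+C\varepsilon)J_m(\phi)+C\varepsilon(I+S_{\rm lo})$ and $S_{\rm hi}\le C(I+S_{\rm lo})$.
\end{lemma}

\begin{lemma}\label{lem:new}
We have $S_{\rm lo}\le CJ_m(\phi')$ and $J_m(\phi')^{1/m}\le(1+C\varepsilon)I^{1/m}+C\varepsilon\big(J_m(\phi')+S_{\rm hi}\big)^{1/m}$.
\end{lemma}

The proofs are given in Appendices~\ref{app:ref} and~\ref{app:new}.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:amc}:}
The two lemmas give $S_{\rm lo}+S_{\rm hi}\le C(I+J_m(\phi'))$. For small $\varepsilon$, Lemma~\ref{lem:new} then gives $J_m(\phi')\le(1+C\varepsilon)I$, and Lemma~\ref{lem:ref} gives $I\le(1+C\varepsilon)J_m(\phi)$. The rule $\phi'$ does not depend on $m$, and $\mu_{\phi'}=\mu_\phi$ by Lemma~\ref{lem:fix}(b).

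In state $s$, a refresh produces one of two labels. An incoming label that is not refreshed lies in $(K^{-5}\sigma(s),K^2\sigma(s))$, which meets at most eight bands. By Lemma~\ref{lem:bal}, at most $CL^32^L$ labels ever occur in state $s$. The memory stores the position of $Z_t$ in the list for $s_t$. Taking the largest $L$ with $CL^32^L\le k$ gives $\varepsilon=O(\log^3k/k)$. $\blacksquare$

\begin{example}\label{ex:weight}
Theorem~\ref{thm:amc} fails for costs $\E\sum_t c(s_t)\,t$ with state-dependent weights $c\ge0$, even with any finite factor depending on $k$. Choose one of $k+1$ deterministic paths uniformly. Path $i$ reaches a common state in slot $R^i$, where $R\ge2$ is an integer. There, action $l\in\{1,\dots,k+1\}$ leads to a last state of weight $R^{-l}$. All other weights are zero. The rule that takes $l=i$ costs at most $2$. For a $k$-state rule with the same visit counts, the matrix $\mathbb P(l|i)$ is doubly stochastic and has rank at most $k$. If its cost stayed bounded as $R\to\infty$, the entries with $l<i$ would tend to zero. The matrix would then tend to the identity, which has rank $k+1$. This is impossible.
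\end{example}

\section{System Model}\label{sec:model}
We use the model of \cite{dr}. The source $X_t$ is an irreducible DTMC on $N\ge2$ states with transition probabilities $q_{ij}$, and we assume $q_{ii}>0$ for all $i$. The channel delay is $\text{DPH}(\bm\gamma,\bm G)$, that is, the absorption time of a finite AMC with initial vector $\bm\gamma$ and transient matrix $\bm G$. Its phase is $P_t$. The monitor holds the last delivered value, and $\hat X_0=X_0$.

In a slot with $X_t\ne\hat X_t$, the transmitter chooses $\delta_t\in\{0,1\}$. Otherwise, $\delta_t=0$. If $\delta_t=1$ and the source does not change, the channel makes one transition, and its absorption delivers the packet. In every other case, any packet in service is dropped and the next phase is drawn from $\bm\gamma$.

As in \cite[App.~C]{dr}, the transmitter observes $(X_t,\hat X_t,P_t)$. Observing the phase requires nothing extra for a geometric delay. The same holds for a bounded delay whose phase is the elapsed service time. A causal policy may use the entire history and private randomness. A \emph{$k$-state policy} is as in Definition~\ref{def:k}, with $s_t=(X_t,\hat X_t,P_t)$ in all slots. It has no other access to the age.

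Let $f_j$ be polynomials of degree at most $p$ with nonnegative coefficients, and let $\lambda\ge0$ and $\alpha\in(0,1]$. The problem is
\begin{align}
\text{minimize}\quad&\limsup_{n\to\infty}\frac1n\E\sum_{t=1}^n\Big(1\{X_t\ne\hat X_t\}f_{\hat X_t}(\text{AoII}_t)+\lambda\delta_t\Big) \label{eq:opt}\\
\text{subject to}\quad&\limsup_{n\to\infty}\frac1n\E\sum_{t=1}^n\delta_t\le\alpha. \nonumber
\end{align}
The cases $\alpha=1$ and $\lambda=0$ give the unconstrained and constrained problems of \cite{dr}, without the restriction to thresholds. Let $V^*$ be the infimum over causal policies, and $V_k$ the infimum over $k$-state policies.

\section{Embedded DTMC Representation}\label{sec:emb}
Following \cite{dr}, a cycle of type $j$ consists of an in-sync interval at value $j$ and the next out-of-sync interval. The first has mean length $1/(1-q_{jj})$. The second is a controlled AMC. Its transient states are the pairs $(X_t,P_t)$ with $X_t\ne j$, and its absorbing state is the type of the next cycle. Its initial distribution depends only on $j$. A bound $H$ exists because the interval ends no later than the return of the source to $j$.

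For a rule used in cycles of type $j$, let $r_j$, $c_j$ and $d_j$ be the expected cost, number of transmissions and duration of a cycle. Let $\rho_{ji}$ be the probability that the next type is $i$. A \emph{cycle policy} uses one fixed rule for each type, restarted in every cycle. Suppose $\bm\rho$ is irreducible and $\bm x$ is a positive vector with $\bm x\bm\rho=\bm x$. By the renewal-reward theorem \cite{ross}, the average cost and the transmission rate are
\begin{align}
\frac{\sum_jx_jr_j}{\sum_jx_jd_j}\qquad\text{and}\qquad\frac{\sum_jx_jc_j}{\sum_jx_jd_j}. \label{eq:ratio}
\end{align}

\begin{lemma}\label{lem:cycle}
The infimum in \eqref{eq:opt} over cycle policies with irreducible $\bm\rho$ equals $V^*$.
\end{lemma}
\begin{Proof}
Take a feasible causal policy with cost $V$, and a horizon $n$. Let $nx_j$ be the expected number of out-of-sync intervals of type $j$ that start by slot $n$. Define a rule for type $j$ as follows. Draw a starting slot and a preceding history, with probability proportional to the probability that they occur and start such an interval. Then continue the given policy from that history. If $x_j=0$, take any rule.

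By the geometric tail bound, the interval in progress at slot $n$ has expected length and cost $O(1)$. The numbers of intervals that start with estimate $i$ and that end with estimate $i$ differ by at most one. Thus, as $n\to\infty$,
\begin{align*}
\sum_jx_jd_j=1+o(1),\qquad\sum_jx_jr_j\le V+o(1),\qquad\sum_jx_jc_j\le\alpha+o(1),\qquad \bm x(\bm\rho-\bm I)=O(1/n).
\end{align*}

The rules that always transmit have an irreducible embedded matrix $\bm\rho^1$. Indeed, the source can move from $j$ to any $i\ne j$ along a simple path, and then stay at $i$ until a delivery. The entries of $\bm x(\bm\rho-\bm I)$ sum to zero. Hence, there is a positive vector $\bm x'=O(1/n)$ with $\bm x'(\bm I-\bm\rho^1)=\bm x(\bm\rho-\bm I)$. The rules that never transmit use no energy and preserve the type. Since $\alpha>0$, adding them with weights $\bm x''=o(1)$ brings the ratio of total energy to total duration down to at most $\alpha$.

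In each cycle of type $j$, choose among the three rules in the proportions $x_j:x_j':x_j''$. The resulting embedded chain is irreducible, with invariant vector $\bm x+\bm x'+\bm x''$. By \eqref{eq:ratio}, this policy is feasible and costs at most $V+o(1)$.
\end{Proof}

\section{Obtaining the Memory Law}\label{sec:law}
\begin{theorem}\label{thm:main}
For every system of Section~\ref{sec:model} and every $k\ge k_p$,
\begin{align}
V_k\le\Big(1+C_p\frac{\log^3k}{k}\Big)V^*. \label{eq:upper}
\end{align}
Conversely, for every $k\ge1$, the supremum of $V_k/V^*$ is at least $1+1/k$. This holds already for binary symmetric sources with unit delay, $f_j(x)=x$ and $\lambda=0$.
\end{theorem}
\begin{Proof}
Take a feasible cycle policy with irreducible $\bm\rho$, and apply Theorem~\ref{thm:amc} to each of its $N$ rules. The estimate is observed, so the new rules together form one $k$-state policy. The visit counts are unchanged, and therefore so are $\bm\rho$, $c_j$, $d_j$ and the cost of the constant term of $f_j$. The rest of $r_j$ is a nonnegative combination of $J_1,\dots,J_p$. By \eqref{eq:ratio}, the new policy has the same transmission rate, and its cost is larger by at most the factor in \eqref{eq:upper}. Lemma~\ref{lem:cycle} completes the upper bound.

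For the converse, let the source flip with probability $q\in(0,1)$. Under a $k$-state policy, the system and the memory form a finite Markov chain. Its long-run expected averages are those of a stationary version. In that version, let $T$ be the length of a typical out-of-sync interval, and let $\tau=\E T$. Given the estimate, $T$ is the absorption time of an AMC with at most $k$ transient states. Lemma~\ref{lem:as} and Jensen's inequality give $\E[T(T+1)]\ge(1+1/k)\tau^2$.

Intervals occur at rate $1/(1/q+\tau)$, and an out-of-sync slot ends its interval with probability $q+(1-q)\delta_t$. Hence, the transmission rate and the cost are
\begin{align}
R(\tau)=\frac{1-q\tau}{(1-q)(1/q+\tau)}\qquad\text{and}\qquad\frac{\E[T(T+1)]}{2(1/q+\tau)}.
\end{align}
These formulas also hold for the policy that transmits when the age reaches $n$. It has $T\le n$ and mean $\tau_n=(1-(1-q)^n)/q$. Set $\alpha=R(\tau_n)$. Since $R$ is strictly decreasing, every feasible $k$-state policy has $\tau\ge\tau_n$. Since $\tau^2/(1/q+\tau)$ is increasing,
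\begin{align}
\frac{V_k}{V^*}\ge\Big(1+\frac1k\Big)\frac{\tau_n^2}{n(n+1)}.
\end{align}
Let $q\to0$, so that $\tau_n\to n$, and then let $n\to\infty$.
\end{Proof}

For fixed $p$, the number of memory states that guarantees $V_k\le(1+\varepsilon)V^*$ in all these systems thus lies between $1/\varepsilon$ and $O(\varepsilon^{-1}\log^3(1/\varepsilon))$. In bits, it is $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$.

\section{Conclusions}\label{sec:conc}
In the model of Section~\ref{sec:model}, the worst-case relative loss from replacing the age counter by $k$ memory states is $1/k$, up to a factor of order $\log^3k$. To this accuracy, a general source with a general phase-type channel needs no more memory than a binary source with unit delay. The energy consumption and the embedded chain of a cycle policy are preserved exactly, and the resulting policy can be evaluated with ordinary AMC formulas.

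Three questions remain. We do not know whether a logarithmic factor is necessary. Our bound counts memory states only: the tables of transition probabilities depend on the model, and we do not give an efficient way to compute them. Finally, Theorem~\ref{thm:main} does not cover a transmitter that cannot observe the channel phase.

\appendices
\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
All expectations here refer to the reference process. Call a lift or a low refresh a \emph{raise}. Let $R$ be the expected sum of $(z')^r-z^r$ over all raises $z\to z'$.

\paragraph{Raises are small}
Let $D$ be the expected sum of $h(z)z^m$ over all splits, and $F$ the expected sum of $(z^+-z)z^m$ over all lifts. Consider the potential $2^{em}\Gamma(z)$ for $z\in[2^e,2^{e+1}]$. It is well defined because $\Gamma$ vanishes at powers of two. It is nonnegative, starts at zero, and is reset to zero by a refresh. By \eqref{eq:takagi}, a split decreases it by at least $2^{-m}h(z)z^m$ in the mean. A move from $z$ to $z^+$ increases it by at most $L(z^+-z)z^m$. Ticks have mean increment $1$, so
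\begin{align}
D\le2^mL(I+F).
\end{align}
The ratio $z^m/z^{p-1}$ varies by a factor of at most $K^p$ within a band, and $Y_{t+1}\le2Z_t$. Summing \eqref{eq:lift} over states and bands therefore gives $F\le\zeta K^p(D+2^mI)$. Since $\zeta K^p=\varepsilon^{p+2}$ and $L\le1/\varepsilon$, we get $F\le C\varepsilon^{p+1}(I+F)$, and thus $F\le C\varepsilon^{p+1}I$. Lifts contribute at most $CF$ to $R$. By \eqref{eq:fresh}, low refreshes contribute at most $K^{-r}S_{\rm lo}\le\varepsilon^{p+1}S_{\rm lo}$. Hence,
\begin{align}
R\le C\varepsilon^{p+1}(I+S_{\rm lo}). \label{eq:R}
\end{align}

\paragraph{Bound on $S_{\rm hi}$}
Use as potential the piecewise linear interpolant of $z^r$ on $G_L$. It starts at its minimum, lies above $z^r$, and has slope at most $Cz^m$ at $z$. A split stays within a cell of $G_L$, so it preserves the mean of the potential. Ticks and raises increase it by at most $C(I+R)$ in expected total. A high refresh decreases it by at least $Y_t^r-(Y_t/K)^r\ge Y_t^r/2$. Thus, $S_{\rm hi}\le C(I+R)$, and \eqref{eq:R} gives the second claim.

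\paragraph{Bound on $I$}
Condition on the whole sequence of states and actions. Since $\phi$ does not see the labels, this does not change the label transition probabilities, and $T$ becomes a constant. Let $c$ be the smallest power of two with $c\ge\max(1,\varepsilon T)$, so that $c\le1+2\varepsilon T$. Let $\omega=(1+\varepsilon)^p$. Fix $t\le T$. For $i\le t$, let $\psi_i$ be the piecewise linear interpolant on $G_L$ of
\begin{align}
z\mapsto\big(\max(z,c)+\omega(t-i)\big)^m .
\end{align}
Then $\psi_t(z)\ge z^m$ and $\psi_1(1)\le\omega^m(t+2\varepsilon T)^m$. Splits preserve the mean of $\psi_i$, and high refreshes do not increase it.

Consider the tick in slot $i<t$ from a label $z\in[g,g')$, where $[g,g']$ is a cell of $G_L$. The mean of $\psi_{i+1}(Y_{i+1})$ is $\psi_{i+1}(z)$ plus the slope of $\psi_{i+1}$ on this cell. If $g'\le c$, the slope is zero. Otherwise, $g\ge c$. Put $\Phi(x)=(x+\omega(t-i-1))^m$. By convexity and $g'-1\le(1+\varepsilon)g$, the slope is at most
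\begin{align*}
\Phi(g')-\Phi(g'-1)\le\omega\big(\Phi(g+1)-\Phi(g)\big)\le\Phi(g+\omega)-\Phi(g)\le\psi_i(z)-\psi_{i+1}(z).
\end{align*}
In both cases, the mean of $\psi_{i+1}(Y_{i+1})$ is at most $\psi_i(z)$.

The slope of $\psi_i$ at $x$ is zero for $x<c$. For $x\ge c\ge\varepsilon T$, it is at most $m(2x+2T)^{m-1}\le C\varepsilon^{-m}x^m/T$. A raise $z\to z'$ thus increases $\psi_i$ by at most $C\varepsilon^{-m}((z')^r-z^r)/T$. We add up these changes until slot $t$, sum over $t\le T$, and remove the conditioning. This gives
\begin{align}
I\le\omega^m\,\E\sum_{t=1}^T(t+2\varepsilon T)^m+C\varepsilon^{-m}R\le(1+C\varepsilon)J_m(\phi)+C\varepsilon^{-m}R .
\end{align}
The first claim follows from \eqref{eq:R} and $m\le p$. $\blacksquare$

\section{Proof of Lemma~\ref{lem:new}}\label{app:new}
All expectations here refer to $\phi'$.

\paragraph{Bound on $S_{\rm lo}$}
Let $\tau_1=1<\tau_2<\cdots$ be the refresh slots, and $\sigma_i=\sigma(s_{\tau_i})$. Let $M_i$ be the conditional expectation of $T$ at the $i$th refresh, before its label is drawn. Set $M_i=T$ if there is no such refresh. This is a martingale, and $M_i=\tau_i-1+\sigma_i$ at a refresh, by Lemma~\ref{lem:fix}(c).

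Between refreshes, the label never falls below a power of $K$ that it has reached. If refresh $i\ge2$ is low, then \eqref{eq:fresh} gives $K^{-3}\sigma_{i-1}<Y_{\tau_i}<K^{-4}\sigma_i$. Hence, $M_i-M_{i-1}\ge\sigma_i-\sigma_{i-1}\ge\sigma_i/2$. For $x,y\ge0$ and $r\ge2$, we have $y^r\ge x^r+rx^{r-1}(y-x)+(y-x)_+^r$. Summing this along the martingale gives
\begin{align}
2^{-r}S_{\rm lo}\le\E M_1^r+\sum_{i\ge2}\E(M_i-M_{i-1})_+^r\le\E T^r\le CJ_m(\phi').
\end{align}

\paragraph{Decomposition of the age}
For $t\le T$, let $\tau$ be the slot of the last high refresh up to $t$, or $\tau=1$ if there is none. Define the discarded time $O_t=\tau-1$ and the counted time $A_t=1+\sum_{i=\tau}^{t-1}\xi_i$. Define also $N_1=0$ and $N_{t+1}=(N_t+1-(1+\varepsilon)\xi_t)_+$. Since $N_t\ge\sum_{i=\tau}^{t-1}(1-(1+\varepsilon)\xi_i)$, we have $t\le O_t+(1+\varepsilon)A_t+N_t$. With the norm $\|X\|=(\E\sum_{t\le T}|X_t|^m)^{1/m}$,
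\begin{align}
J_m(\phi')^{1/m}\le\|O\|+(1+\varepsilon)\|A\|+\|N\|. \label{eq:three}
\end{align}

\paragraph{Counted time}
We prove by induction on $n\ge0$ that, for all $s$ and $z$,
\begin{align}
\E\sum_{t\le\min(n,T)}A_t^p\,1\{s_t=s,Z_t=z\}\le(1-\varepsilon)^{-p}\mu(s,z)\,u(z). \label{eq:ind}
\end{align}
The case $n=0$ is trivial. Assume \eqref{eq:ind}, and let $y=z+\xi$ for a possible tick value $\xi\ge0$. Minkowski's inequality bounds the same sum, with $A_t+\xi$ in place of $A_t$, by
\begin{align*}
\mu(s,z)\Big(\frac{\hat z}{1-\varepsilon}+\xi\Big)^p\le(1-\varepsilon)^{-p}\mu(s,z)\,u(y),
\end{align*}
because $\hat y-\hat z\ge(1-\varepsilon)\xi$. Given $(s_t,Z_t)$, the tick, the action, the next state and the next label are independent of $A_t$. So each unit of expected flow that enters a state with incoming label $y$ contributes at most $(1-\varepsilon)^{-p}u(y)$ to the sums for $n+1$.

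For the flow that reaches a label $z$ without a refresh, \eqref{eq:cal} lets us replace $u(y)$ by $u(z)$. At a low refresh, $u(y)\le u(z)$. In the first slot and at a high refresh, $A_t=1\le\hat z$. These flows add up to $\mu(s,z)$, which proves \eqref{eq:ind} for $n+1$. Letting $n\to\infty$ and applying Jensen's inequality for each $(s,z)$, with $m\le p$ and $\hat z\le z$, we get
\begin{align}
\|A\|\le(1-\varepsilon)^{-1}I^{1/m}. \label{eq:A}
\end{align}

\paragraph{Tick noise}
Let $X=1-(1+\varepsilon)\xi_t$, and condition on the history before the tick, with $Z_t=z$. Then $\E X=-\varepsilon$. Either $z^+-z=1$ and $X=-\varepsilon$, or $z^+-z\le\varepsilon^2z$. In both cases, $\E X^2\le C\varepsilon^2z$ and $\E|X|^r\le C\varepsilon^rz^m$. Taylor's formula for $x\mapsto x_+^r$ and Young's inequality give
\begin{align*}
\E N_{t+1}^r-N_t^r\le-r\varepsilon N_t^m+C\big(N_t^{m-1}\varepsilon^2z+\varepsilon^rz^m\big)\le-\varepsilon N_t^m+C\varepsilon^rz^m .
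\end{align*}
We sum over $t\le T$ and take expectations, which is allowed because $N_t\le t$. Since $N_1=0$, this yields
\begin{align}
\|N\|\le C\varepsilon I^{1/m}. \label{eq:N}
\end{align}

\paragraph{Discarded time}
The process $O_t$ increases only at high refreshes, so
\begin{align*}
\sum_{t\le T}O_t^m=\sum_{t:\text{ high refresh}}(O_t^m-O_{t-1}^m)(T-t+1).
\end{align*}
By Lemma~\ref{lem:fix}(c), the last factor has conditional expectation $\sigma(s_t)<Y_t/K$. Let $Y^*$ be the largest $Y_t$ at a high refresh, or zero if there is none. Then
\begin{align}
\|O\|^m\le K^{-1}\E[T^mY^*]\le\varepsilon^p\big(\E T^r+S_{\rm hi}\big)\le C\varepsilon^m\big(J_m(\phi')+S_{\rm hi}\big). \label{eq:O}
\end{align}
Substituting \eqref{eq:A}, \eqref{eq:N} and \eqref{eq:O} into \eqref{eq:three} completes the proof. $\blacksquare$

\end{document}
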